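# Reliability of Second-Order Prescribed-Performance Tracking Under Markov and Poisson Actuator Faults

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random actuator faults can drive a tracking error to its prescribed bound when the input is limited. We study the probability of this contact for second-order multivariable systems that start on the reference and have one effectiveness factor for all channels. A static radial feedback uses no information about the faults. Its worst-case contact probability is at most a constant times the minimax probability for controllers that know all future faults and face a disturbance bound larger by any fixed margin. This holds for finite Markov chains, assumed stationary if the bound varies in time. It also holds for Poisson failures with any joint law of severity and duration and with availability bounded below. The constant is independent of the mission length, and depends on the fault law only through the number of modes or the availability. For constant error and drift bounds, we obtain the optimal reliability exponent under fast irreducible Markov faults with sufficient mean effectiveness. An example shows that the comparison fails for general fault processes.

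**Index Terms**—Actuator faults, input constraints, large deviations, prescribed performance, reliability.

## I. Introduction

Prescribed performance control [1] and funnel control [2] keep a tracking error inside a bound fixed by the designer. They need little knowledge of the plant and tolerate certain actuator faults [3]. Under an input limit, the bound may become infeasible. One can then relax it during saturation [4], [5], or verify beforehand that a given controller can hold it [6].

Dong, Guo, and Berger [7] took the second route for second-order systems whose actuators lose part or all of their effectiveness. They derived sufficient conditions for a projected radial feedback and compared them with the input that every controller needs. The two levels differ by a factor of about seven in their scalar example. This leaves open how much a simple feedback really loses against the best controller.

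We study this question when faults recur at random, so that the objective is a small probability of reaching the bound. A controller might gain from diagnosing the faults, from knowing their statistics, or from predicting them. We therefore take as benchmark a controller that is told the entire fault record in advance.

Comparisons with foresight appear in prophet inequalities [8] and, for quadratic costs, in competitive control [9]. Minimal escape probabilities have been studied for small-noise diffusions [10], and some scheduling rules attain optimal overflow exponents without traffic statistics [11]. Our probabilistic argument is closest to the work of Duffy and Meyn [12], [13] on the area under an uncontrolled reflected random walk. They shift and rearrange limiting paths to identify large-deviation rates. We apply related operations to fault records before any limit is taken, and bound their cost uniformly over the fault law.

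All results concern second-order plants with a common effectiveness factor and zero initial error. There are two contributions.

1. *Comparison with full foresight.* Under either fault model in Assumption 2, the radial feedback matches the benchmark up to a constant factor in probability and an arbitrarily small disturbance margin (Theorem 1). Its gains do not depend on the fault law. For a nonincreasing bound, the margin can instead be placed on the input limit and the mission length (Corollary 1). For general fault processes, no causal controller need have this property (Proposition 3).
2. *Optimal reliability.* For constant error and drift bounds, we determine the optimal exponent under fast irreducible Markov faults whose mean actuation exceeds the disturbance (Theorem 2). We also determine the optimal order under rare complete losses of fixed, noncritical duration (Corollary 2). With a small enough margin, the feedback comes arbitrarily close to the exponent and attains the order.

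Section V evaluates the exponent for the spacecraft data of [7].

## II. System and Controller

### A. Model and Bounds

As in [7], the plant is

$$
\dot p=v,\qquad \dot v=f(t,p,v)+\eta(t)B(t,p,v)u+d(t),\qquad \|u\|\le U, \tag{1}
$$

with $p,v,u\in\mathbb R^m$ and effectiveness $\eta(t)\in[0,1]$. Let $e=p-p_d$ be the error from a reference $p_d$. *Contact* occurs when $\|e(t)\|\ge\rho(t)$. Norms are Euclidean, $|E|$ denotes Lebesgue measure, and $[s]_+=\max\{s,0\}$.

**Assumption 1 (Dynamics and prescribed bound).** The functions $f$ and $B$ are measurable in time and locally Lipschitz in the state, with locally bounded values and Lipschitz moduli. The disturbance is measurable, and $p_d\in W^{2,\infty}_{\rm loc}$. Whenever $\|e\|\le\rho(t)$,

$$
\|f+d-\ddot p_d\|\le D+c_1\|e\|+c_2\|\dot e\|,\qquad \tfrac12(B+B^{\rm T})\succeq bI, \tag{2}
$$

where $D,b>0$ and $c_1,c_2\ge0$. The radius $\rho:[0,\infty)\to[\rho_-,\rho_+]$ has Lipschitz constant $L_\rho$, and $\rho_->0$. Finally, $e(0)=\dot e(0)=0$.

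We call $(D,c_1,c_2,b,U,\rho_-,\rho_+,L_\rho)$ the *data*. The drift may be unstable. Another initial state can be handled by a reference that starts from it, with its acceleration included in $D$. The results then concern that reference.

**Assumption 2 (Random faults).** For the mission length $T<\infty$, one of the following holds.

- **(M)** The effectiveness is a function of the state of a time-homogeneous, continuous-time Markov chain with at most $N$ modes. The chain is stationary, or $\rho$ is constant.
- **(P)** Healthy periods with $\eta=1$ alternate with faults. The healthy periods are independent and exponential with a common rate. Each fault has a constant level in $[0,1]$ and a finite positive duration. These pairs are independent and identically distributed, and are independent of the healthy periods. The actuator starts healthy, and is healthy with probability at least $\kappa>0$ at each $t\in[0,T]$.

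In (M), the transition rates are unrestricted. For constant $\rho$, transient modes and permanent failures are allowed. In (P), severity and duration may be dependent, and no moment condition is imposed.

### B. Projected Radial Feedback

Fix $\delta_p>0$. We use the auxiliary velocity error of [7] and set

$$
\phi=\frac{k_pe}{\max\{\rho^2-\|e\|^2+\delta_p,\ \delta_p/4\}},\qquad e_v=\dot e+\phi,\qquad u=\operatorname{proj}_U(-k_ve_v), \tag{3}
$$

where $\operatorname{proj}_U$ projects onto the ball of radius $U$. Before contact, the denominator lies in $[\delta_p,\rho_+^2+\delta_p]$. Differentiation therefore gives, for $k_p\le1$,

$$
c_2\|\phi\|+\|\dot\phi\|\le C_0k_p(1+\|e_v\|), \tag{4}
$$

with $C_0$ depending only on $c_2,\rho_+,L_\rho,\delta_p$. Put $C_1=D+c_1\rho_++c_2+C_0$.

Given a margin $\varepsilon\in(0,1)$, let $\vartheta=\sqrt{1+\varepsilon}$. Choose positive $\gamma,k_p,k_v$ such that

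$$
\begin{gathered}
\gamma\le\min\{1,(\vartheta-1)\rho_-/4\},\qquad k_p\le\min\{1,\delta_p\},\\
(1+2c_1+c_2)\gamma+2C_0(1+C_1\rho_+)k_p\le(\vartheta-1)D,\\
k_v\ge U/w,\qquad w=\lambda\gamma/3,\qquad \lambda=k_p/(\rho_+^2+\delta_p).
\end{gathered} \tag{5}
$$

Thus the feedback removes velocity error with full input and corrects position slowly.

The proofs use only the input limit and the identity $u=-Ue_v/\|e_v\|$ for $\|e_v\|\ge w$. They also cover the compensated command in [7] when its auxiliary radius is bounded and its velocity gain is large enough. We require only the position bound to hold.

### C. Contact Probabilities

Let $P_{\rm fb}(T)$ be the outer probability of the set of records $\eta$ for which (3) has contact in $[0,T]$ for *some* plant, reference, and disturbance satisfying Assumption 1. These may thus be chosen with knowledge of the faults.

The benchmark uses one plant from this class:

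$$
\ddot e=c_1e+c_2\dot e+\eta bu+d,\qquad e(0)=\dot e(0)=0. \tag{6}
$$

An *informed controller* knows (6) and the whole record $\eta$. It may randomize and may use the past and present values of $d$. It must be measurable, respect the input limit, and not anticipate $d$. Define

$$
P^*(T;D,U)=\inf_{\text{informed controllers}}\ \sup_{\|d\|_\infty\le D}\mathbb P\{\text{contact in }[0,T]\}, \tag{7}
$$

where the supremum is over deterministic disturbances. Since (3) is one such controller,

$$
P^*(T;D,U)\le P_{\rm fb}(T). \tag{8}
$$

## III. Main Results

### A. Contact Under Every Controller

Let $K''=c_1K+c_2K'$, with $K(0)=0$ and $K'(0)=1$, and put $\bar K(\theta)=\int_0^\theta K$. On $[0,\infty)$, both $K$ and $K'$ are nondecreasing, and $K(\theta)\ge\theta$. Moreover,

$$
K_0:=K'-c_2K=1+c_1\bar K,\qquad K\le1+(1+c_1+c_2)\bar K. \tag{9}
$$

For the inequality, integrate $K'$ from $[\theta-1]_+$ to $\theta$ and use $K([\theta-1]_+)\le\bar K(\theta)$.

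For a bounded measurable set $E\subset[0,\infty)$, define

$$
Z_{D,U}(E)=\int_EK\bigl(|E\cap[r,\infty)|\bigr)\,[D-bU\eta(r)]\,dr. \tag{10}
$$

This quantity depends only on the record obtained by joining the pieces of $\eta$ on $E$. We call an interval $[s,t]$ *critical for $(D,U)$* if

$$
Z_{D,U}([s,t])=\int_s^tK(t-r)[D-bU\eta(r)]\,dr\ge\rho(t).
$$

For $\eta=0$ and $c_1=c_2=0$, this is the integral in the complete-loss test of [7, Theorem 1].

**Proposition 1 (Lower bound).** Let $\mathcal I$ be a finite deterministic family of intervals in $[0,T]$. Suppose it splits into $n$ subfamilies, each consisting of intervals with disjoint interiors. Then

$$
P^*(T;D,U)\ge\frac1{2n}\,\mathbb P\{\text{some }I\in\mathcal I\text{ is critical for }(D,U)\}.
$$

*Proof.* By the union bound, it suffices to treat $n=1$. Fix a unit vector $a$. On each interval, set $d=\pm Da$ with an independent fair sign, and set $d=0$ elsewhere.

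Condition on the controller's randomization and on a record with first critical interval $[s,t]$. Condition also on the signs of all other intervals. The two remaining trajectories $e_\pm$ have the same state at $s$. Their inputs differ by at most $2U$, so variation of constants gives

$$
a^{\rm T}\bigl(e_+(t)-e_-(t)\bigr)\ge2Z_{D,U}([s,t])\ge2\rho(t).
$$

At least one of them has contact. The asserted bound therefore holds on average over the signs, and hence for some deterministic choice of signs. ∎

### B. Contact Under the Radial Feedback

The feedback may reach the boundary although no interval is critical. The next result shows that closing a bounded number of gaps in a window of bounded length then produces a critical record, at a slightly larger disturbance level. Set

$$
W=2\rho_+/w,\qquad n_0=\lceil2C_1W/w\rceil+1.
$$

**Proposition 2 (Records that cause contact).** Let Assumption 1 and (5) hold, and let $\eta$ be any measurable record. If the first contact under (3) occurs at $\tau$, there are $t\le\tau$ and a union $E\subset[t-W,t]\cap[0,\infty)$ of at most $n_0$ intervals such that

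$$
Z_{(1+\varepsilon)D,U}(E)\ge\rho(t)+\gamma. \tag{11}
$$

*Proof.* Put $x=\|e\|$ and $q=\|e_v\|$. Almost everywhere before contact, $\dot x\le q-\lambda x$. Hence $x\le\bar x$, where $\dot{\bar x}=q-\lambda\bar x$ and $\bar x(0)=0$. For $q\ge w$, equations (2)–(4) give

$$
\dot q\le D+c_1x+c_2q-bU\eta+C_0k_p(1+q)\le C_1(1+q). \tag{12}
$$

This also excludes finite escape before contact.

*Selection of $E$.* Let $E_0$ be the union of those components of $\{r\in[0,\tau]:q(r)>w\}$ on which $q$ somewhere exceeds $2w$. Each starts with $q=w$. Since $2w\le1$, equation (12) shows that each has length at least $w/(2C_1)$. Outside $E_0$, we have $q\le2w$.

Let $s$ be the last time in $[0,\tau]\setminus E_0$ with $\bar x(s)\le\gamma$, and define

$$
X(r)=\gamma+\int_{E_0\cap[s,r]}q.
$$

On $(s,\tau]\setminus E_0$, we have $\dot{\bar x}\le2w-\lambda\gamma=-w$. On $E_0$, we have $\dot{\bar x}\le q$. Therefore

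$$
0\le x(r)\le X(r)-w\,|[s,r]\setminus E_0|,\qquad s\le r\le\tau. \tag{13}
$$

Since $X(s)<\rho(s)$ and $X(\tau)\ge\rho(\tau)$, there is a first $t\in(s,\tau]$ with $X(t)=\rho(t)$. Take $E=E_0\cap[s,t]$. The definition of $X$ gives $w|E|\le\rho_+$, and (13) gives $w|[s,t]\setminus E|\le\rho_+$. Thus $t-s\le W$, and $E$ has at most $n_0$ components.

Where $q>1$, the time belongs to $E_0$ and $\dot q\le2C_1q=2C_1\dot X$. As $q(s)\le1$, it follows that $q\le1+2C_1\rho_+$ on $[s,t]$. Consequently, on $E$,

$$
\dot q\le D'+c_1X+c_2q-bU\eta,\qquad D'=D+2C_0(1+C_1\rho_+)k_p.
$$

*Estimate on $E$.* Let $Q=q$ on $E$ and $Q=w$ on $[s,t]\setminus E$. This function is absolutely continuous. Put $\theta(r)=|E\cap[r,t]|$ and

$$
V=K_0(\theta)X+K(\theta)Q.
$$

Outside $E$, $\dot V=0$ almost everywhere. On $E$, the identities $\dot\theta=-1$ and $K_0'=c_1K$ give

$$
\dot V=K(\theta)(\dot q-c_1X-c_2q)\le K(\theta)(D'-bU\eta).
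$$

Now $V(t)=\rho(t)$ and $V(s)=\gamma K_0(|E|)+wK(|E|)$. Using (9), $w\le\gamma$, and (5), we obtain

$$
\rho(t)\le Z_{D',U}(E)+2\gamma+(1+2c_1+c_2)\gamma\bar K(|E|)\le Z_{\vartheta D,U}(E)+2\gamma.
$$

Since $\eta\ge0$,

$$
Z_{\vartheta^2D,U}(E)\ge\vartheta Z_{\vartheta D,U}(E)\ge\vartheta(\rho(t)-2\gamma).
$$

The first condition in (5) and $2\vartheta+1\le4$ yield (11). ∎

### C. Comparison Under Random Faults

**Theorem 1 (Comparison with full foresight).** Let Assumptions 1 and 2 hold. Fix $\varepsilon\in(0,1)$ and choose the feedback parameters by (5). Then

$$
P^*(T;D,U)\le P_{\rm fb}(T)\le C\,P^*(T;(1+\varepsilon)D,U). \tag{14}
$$

The constant $C$ depends only on the data, the parameters in (5), and $N$ in case (M) or $\kappa$ in case (P). It does not otherwise depend on the fault law or the function $\rho$, and it is independent of $T$ and $m$.

*Proof.* Write $Z=Z_{(1+\varepsilon)D,U}$. For $E\subset E'$ with $|E'|\le W$, equation (10) gives

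$$
|Z(E')-Z(E)|\le L|E'\setminus E|,\qquad L=(2D+bU)[K(W)+WK'(W)]. \tag{15}
$$

Take $N=1$ in case (P). Choose $h\in(0,W]$ with

$$
[L_\rho+(N+8)n_0L]\,h\le\gamma/2, \tag{16}
$$

and put $M=\lceil W/h\rceil+1$. A *cell* is an interval $[(j-1)h,jh]$ with $j\ge1$.

Let $\mathcal I$ be the family of intervals in $[0,T]$ that consist of at most $M$ cells. Let $\mathcal A$ be the event that one of them is critical for $((1+\varepsilon)D,U)$. Split $\mathcal I$ by length and by the index of the last cell modulo $M$. Proposition 1 then gives

$$
\mathbb P(\mathcal A)\le2M^2P^*(T;(1+\varepsilon)D,U).
$$

In view of (8), it remains to prove

$$
P_{\rm fb}(T)\le C'\,\mathbb P(\mathcal A), \tag{17}
$$

where $C'$ has the dependence stated for $C$.

For $1\le k\le T/h$, let $G_k$ be the event that some union $E$ of cells in $[kh-W,kh]$ has at most $n_0$ components and satisfies

$$
Z(E)\ge\rho(kh)+\gamma/2. \tag{18}
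$$

Suppose contact occurs by time $T$. Take $t$ and $E$ from Proposition 2, put $k=\lfloor t/h\rfloor$, and retain the cells contained in the closure of $E$. This removes measure at most $2n_0h$. By (15) and (16), $G_k$ occurs. Hence $P_{\rm fb}(T)\le\mathbb P(\bigcup_kG_k)$.

***Case (M).*** A *pattern* consists of:

- a row of $n\le W/h$ cells;
- a set of marked cells that includes the first cell and has at most $n_0$ components;
- modes $i_0,\dots,i_n$ at the cell endpoints.

There are at most $M2^MN^{M+1}$ patterns. For a fixed pattern and $k\ge n$, place its row so that it starts at $(k-n)h$. Let $G_k'$ be the event that the chain has the specified modes and the marked cells satisfy (18). Each $G_k$ is contained in the union of these events over all patterns.

We now shorten the pattern. If a mode occurs at two grid points of the same unmarked stretch, including its endpoints, delete the cells between them. Repeat this until each unmarked stretch has at most $N-1$ cells. The new row has $n'\le n$ cells, at most $n_0N$ of which are unmarked. The initial mode is unchanged, as are the order and end modes of the marked cells.

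Start the new row at $(k-n)h$. Let $A_k$ be the event that the chain has its modes and its marked cells satisfy (18), with the same threshold $\rho(kh)+\gamma/2$.

Given the initial mode, the probability of a mode sequence is a product of transition probabilities over time $h$. Shortening removes factors from this product and therefore cannot decrease it. Given the mode sequence, the paths in different cells are independent, and the law of each depends only on its two end modes. Thus the value of $Z$ on the marked cells has the same conditional law for both rows. With $\mathcal F_t$ denoting the history of the chain,

$$
\mathbb P(G_k'\mid\mathcal F_{(k-n)h})\le\mathbb P(A_k\mid\mathcal F_{(k-n)h}). \tag{19}
$$

To remove the dependence on $T$, we use the first-occurrence argument for tangent sequences [14]. Restrict all indices to one residue class modulo $M$. Let $R_k$ be the event that no $A_l$ with $l<k$ occurs. It belongs to $\mathcal F_{(k-n)h}$. By (19),

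$$
\begin{aligned}
\mathbb P\Bigl(\bigcup_kG_k'\Bigr)&\le\mathbb P\Bigl(\bigcup_kA_k\Bigr)+\sum_k\mathbb P(G_k'\cap R_k)\\
&\le\mathbb P\Bigl(\bigcup_kA_k\Bigr)+\sum_k\mathbb P(A_k\cap R_k)=2\,\mathbb P\Bigl(\bigcup_kA_k\Bigr).
\end{aligned}
$$

On $A_k$, equations (15) and (16) give $Z\ge\rho(kh)$ for the whole shortened row. If $\rho$ is constant, this row is critical, so $\bigcup_kA_k\subset\mathcal A$. If the chain is stationary, shift all the rows forward by $(n-n')h$ and keep the thresholds fixed. The probability of the union is unchanged. Row $k$ now ends at $kh$, so the shifted union lies in $\mathcal A$.

In both situations, $\mathbb P(\bigcup_kG_k')\le2\mathbb P(\mathcal A)$. Summing over patterns and residue classes proves (17).

***Case (P).*** A fault cannot in general be shortened at bounded cost in probability, so we reorder the record instead. Let $S_0=0$, and let $S_{j+1}$ be the first healthy time at or after $S_j+h$, where repair instants count as healthy. Block $j+1$ is the record on $[S_j,S_{j+1})$. The blocks are independent and identically distributed because healthy periods are memoryless. Each has length at least $h$ and is constant after its first $h$ time units.

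Define

$$
\pi_k=\max_{1\le n\le\min\{k,M\}}\mathbb P\{Z([0,nh])\ge\rho(kh)\},\qquad \Pi=\sum_{1\le k\le T/h}\pi_k.
$$

Let $\mathcal B_k$ be the set of $M$-tuples of blocks for which some ordering, started at time zero, satisfies $Z([0,nh])\ge\rho(kh)$ for some $1\le n\le\min\{k,M\}$. All orderings have the same law, so

$$
\mathbb P(\mathcal B_k)\le M!\,M\pi_k. \tag{20}
$$

*Sorting.* Suppose a set $E$ as in the definition of $G_k$ is covered by $M$ consecutive blocks. We show that their tuple belongs to $\mathcal B_k$.

Let $\bar\eta$ equal the mean of $\eta$ on each block. Subtracting a block's final level from $\eta$ leaves a function bounded by one and supported on its first $h$ time units. The integral of $\eta-\bar\eta$ over an initial part of a block is therefore at most $2h$ in absolute value. Over any interval, it is at most $4h$.

Arrange the $M$ blocks by increasing mean, and call the resulting record $\eta^\circ$. Let $E_\sigma$ be the initial part of $E$ of measure $\sigma$. Since the smallest means come first,

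$$
\int_0^\sigma\eta^\circ\le\int_{E_\sigma}\bar\eta+4h\le\int_{E_\sigma}\eta+8n_0h,\qquad 0\le\sigma\le|E|.
$$

Integration by parts in (10) gives

$$
Z(E)=(1+\varepsilon)D\bar K(|E|)-bU\int_0^{|E|}K'(|E|-\sigma)\Bigl(\int_{E_\sigma}\eta\Bigr)d\sigma.
$$

For the sorted record, the value of $Z([0,|E|])$ is thus at least $Z(E)-8n_0h\,bUK(W)\ge\rho(kh)$. Since $|E|=nh$ with $n\le\min\{k,M\}$, the tuple belongs to $\mathcal B_k$.

*Upper estimate.* Put $J_k=[kh-W-h,kh]$, and suppose $G_k$ occurs. If $J_k$ contains no $S_j$, then $\eta$ is constant on $[kh-W,kh]$. The interval $[kh-|E|,kh]$ is then critical, and $\mathcal A$ occurs.

Otherwise, let block $j+1$ contain the time $[kh-W]_+$. Then $S_j$ or $S_{j+1}$ lies in $J_k$. Blocks $j+1,\dots,j+M$ cover $E$, so their tuple belongs to $\mathcal B_k$.

For each fixed $j$, that tuple is independent of $S_j$, and its law does not depend on $j$. Given the tuple, the condition on $S_j$ and $S_{j+1}$ places $S_j$ in one of two fixed intervals of length $W+h$. Each such interval contains at most $M+1$ of the times $S_j$. Summing over $j$ and using (20) gives

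$$
\mathbb P(G_k\setminus\mathcal A)\le C_2\pi_k,\qquad C_2=2M(M+1)!.
$$

Hence

$$
\mathbb P\Bigl(\bigcup_kG_k\Bigr)\le\mathbb P(\mathcal A)+C_2\min\{1,\Pi\}. \tag{21}
$$

*Lower estimate.* Let $n_k$ attain the maximum in $\pi_k$. Let $F_k\subset\mathcal A$ be the event that the actuator is healthy at $(k-n_k)h$ and $[(k-n_k)h,kh]$ is critical. The process restarts at a healthy time. Therefore

$$
\mathbb P(F_k)\ge\kappa\pi_k,\qquad \mathbb P(F_k\cap F_l)\le\mathbb P(F_k)\pi_l\quad(l\ge k+M).
$$

The number $\Sigma$ of events $F_k$ that occur satisfies $\mathbb E\Sigma\ge\kappa\Pi$ and $\mathbb E\Sigma^2\le2(M+\Pi)\mathbb E\Sigma$. The Cauchy–Schwarz inequality gives

$$
\mathbb P(\mathcal A)\ge\frac{\kappa\Pi}{2(M+\Pi)}\ge\frac{\kappa\min\{1,\Pi\}}{2(M+1)}.
$$

Together with (21), this proves (17). ∎

The constant obtained here is too large to serve as a numerical certificate. Its use lies in its uniformity: (14) remains valid as faults become rare or brief and as missions become long.

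### D. Optimal Reliability

In this subsection, $c_1=c_2=0$ and $\rho$ is constant, so $K(\theta)=\theta$.

Let $\Gamma$ be an irreducible generator on finitely many modes with effectiveness levels $\eta_i$, and put $y_i=D-bU\eta_i$. Suppose that some $y_i$ is positive and the stationary mean of the $y_i$ is negative. Let $H(z)$ be the largest real eigenvalue of $\Gamma+z\operatorname{diag}(y_i)$. This function is analytic and convex, with $H(0)=0$, $H'(0)<0$, and $H(z)\to\infty$ as $z\to\infty$. It has one positive zero $z_*$. Define

$$
J=-\int_0^{z_*}H(z)\,dz,\qquad \Theta=2\sqrt{\rho J},\qquad \theta_0=z_*\sqrt{\rho/J}. \tag{22}
$$

For $\varepsilon$ small enough that the mean stays negative, let $\Theta_\varepsilon$ be the value of $\Theta$ with $D$ replaced by $(1+\varepsilon)D$. Then $\Theta_\varepsilon\to\Theta$ as $\varepsilon\to0$.

The expression $2\sqrt J$ is the busy-period constant of Duffy and Meyn [13]. Here it gives the best exponent over all controllers.

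**Theorem 2 (Fast Markov faults).** Under these conditions and Assumption 1, let the chain have generator $\nu\Gamma$ and any initial law. Suppose $T_\nu\ge\theta_0$ and $\nu^{-1}\ln T_\nu\to\beta<\infty$. Then

$$
\begin{aligned}
\lim_{\nu\to\infty}\nu^{-1}\ln P^*(T_\nu;D,U)&=-[\Theta-\beta]_+,\\
\limsup_{\nu\to\infty}\nu^{-1}\ln P_{\rm fb}(T_\nu)&\le-[\Theta_\varepsilon-\beta]_+,
\end{aligned} \tag{23}
$$

where the feedback has fixed parameters satisfying (5) for such an $\varepsilon$.

*Proof.* Write $y(r)=D-bU\eta(r)$. The Feynman–Kac formula and the positive Perron vector show that $\mathbb E_i\exp(\nu z\int_0^\theta y)$ is within constant factors of $e^{\nu\theta H(z)}$ for every initial mode $i$. Apply the Markov property and approximate the weight $\theta-r$ uniformly by step functions. This gives, for every real $\zeta$,

$$
\nu^{-1}\ln\mathbb E_i\exp\bigl(\nu\zeta Z_{D,U}([0,\theta])\bigr)\longrightarrow\Lambda_\theta(\zeta)=\int_0^\theta H(\zeta r)\,dr.
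$$

Chernoff's inequality with $\zeta=z_*/\theta$ shows that an interval of length $\theta$ is critical with probability at most

$$
\exp\Bigl(-\nu\Bigl[\frac{z_*\rho}{\theta}+\frac{\theta J}{z_*}-o(1)\Bigr]\Bigr)\le e^{-\nu(\Theta-o(1))}.
$$

Use this estimate with $(1+\varepsilon)D$ in (17). The family $\mathcal I$ has at most $MT_\nu/h$ intervals and at most $M$ different lengths, and $C'$ does not depend on $\nu$. This proves the second line of (23). Equation (8) and $\varepsilon\to0$ give the upper bound in the first line.

For the lower bound, $\Lambda_{\theta_0}$ is finite, differentiable, and strictly convex on $\mathbb R$. Direct calculation gives $\Lambda_{\theta_0}'(z_*/\theta_0)=\rho$. Its Legendre transform is therefore continuous at $\rho$, with value $\Theta$. The Gärtner–Ellis theorem [15, Theorem 2.3.6] states that a finite differentiable limit of this kind yields a large-deviation principle with that transform as rate function. Applied to $(\rho,\infty)$, it gives

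$$
\pi:=\min_i\mathbb P_i\{Z_{D,U}([0,\theta_0])\ge\rho\}\ge e^{-\nu(\Theta+o(1))}.
$$

Proposition 1, applied to consecutive intervals of length $\theta_0$, and the Markov property yield

$$
P^*(T_\nu;D,U)\ge\tfrac12\bigl[1-(1-\pi)^{\lfloor T_\nu/\theta_0\rfloor}\bigr].
$$

This is the required lower bound. ∎

The longest reliable mission thus has exponential order $e^{\nu\Theta}$ in every dimension. Knowledge of future faults does not improve this exponent.

Consider two modes with $\eta\in\{0,1\}$, failure rate $\alpha$, and repair rate $\mu$. If $\mu(bU-D)>\alpha D$, then

$$
\Theta=2\sqrt{\frac{\rho\alpha\mu}{bU}(\sinh\chi-\chi)},\qquad \chi=\ln\frac{\mu(bU-D)}{\alpha D}. \tag{24}
$$

To see this, use the coordinates $\xi_1=H+\mu-Dz$ and $\xi_2=H+\alpha+(bU-D)z$, which multiply areas by $bU$. The eigenvalue equation becomes $\xi_1\xi_2=\alpha\mu$. The line $H=0$ becomes the chord between $\xi_1=\mu e^{-\chi}$ and $\xi_1=\mu$. The enclosed area is $\alpha\mu(\sinh\chi-\chi)$.

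For rare faults, assume $bU>D$ and define

$$
\ell_*=\sqrt{2\rho\Bigl(\frac1D-\frac1{bU}\Bigr)}. \tag{25}
$$

**Corollary 2 (Rare complete losses).** Let Assumption 1 hold with $c_1=c_2=0$, constant $\rho$, and $bU>D$. In model (P), let failures have rate $\alpha$, level zero, and duration $\ell$. Suppose $(n-1)\ell<\ell_*<n\ell$ for an integer $n\ge1$, and fix $T\ge\theta_1:=n\ell\,bU/(bU-D)$. For sufficiently small $\varepsilon$, both $P^*(T;D,U)$ and $P_{\rm fb}(T)$ lie between positive multiples of $\alpha^n$ as $\alpha\to0$.

*Proof.* An interval $I$ of length $\theta$ with total loss time $\ell'$ satisfies

$$
Z_{D,U}(I)\le\tfrac12D\theta^2-\tfrac12bU(\theta-\ell')^2\le\rho(\ell'/\ell_*)^2.
$$

Both inequalities are equalities when the loss comes first and $\theta=\ell'bU/(bU-D)$.

For small $\varepsilon$, the event $\mathcal A$ therefore requires at least $n$ failures in $[0,T]$. This has probability at most $(\alpha T)^n$. We may take $\kappa=1/2$ for small $\alpha$, so (17) gives the upper bound.

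Conversely, there is $\delta>0$ such that $[0,\theta_1]$ is critical for $(D,U)$ whenever the first $n$ healthy periods are shorter than $\delta$. This event has probability $(1-e^{-\alpha\delta})^n$. Proposition 1 and (8) complete the proof. ∎

## IV. Input Requirements and Scalar Example

The comparison in [7] is expressed through input levels. The margin in Theorem 1 can be transferred to the input as follows.

**Corollary 1 (Input margin).** Let Assumptions 1 and 2 hold with nonincreasing $\rho$. For every $\varepsilon\in(0,1)$, there are feedback parameters depending only on the data and $\varepsilon$ such that

$$
P_{\rm fb}(T)\le C\,P^*(T+\varepsilon;D,(1-\varepsilon)U). \tag{26}
$$

Here $C$ depends only on the data, $\varepsilon$, and $N$ or $\kappa$.

*Proof.* Fix $\delta_p$ and use (5) and (17) with a margin $\varepsilon'\le\varepsilon/2$, chosen below. Suppose $[s,t]$ is critical for $((1+\varepsilon')D,U)$ but not for $(D,(1-\varepsilon)U)$. With $\theta=t-s$ and $Y=bU\int_s^tK(t-r)\eta(r)\,dr$,

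$$
D\bar K(\theta)-(1-\varepsilon)Y<\rho(t)\le(1+\varepsilon')D\bar K(\theta)-Y.
$$

Hence $Y\le(\varepsilon'/\varepsilon)D\bar K(\theta)$ and $\rho_-/2\le D\bar K(\theta)\le2\rho_+$. In particular, $\theta$ lies in an interval $[\theta_-,\theta_+]\subset(0,\infty)$ fixed by the data, and $D\bar K(\theta)\ge\rho(t)-2\rho_+\varepsilon'$.

Since $K(r)\ge r$ and $0\le\eta\le1$, we have $Y\ge\frac12bU(\int_s^t\eta)^2$. Thus $\int_s^t\eta=O(\sqrt{\varepsilon'})$, with a constant depending only on the data and $\varepsilon$. For $0<\delta\le\varepsilon$,

$$
\begin{aligned}
Z_{D,(1-\varepsilon)U}([s,t+\delta])&\ge D\bar K(\theta+\delta)-bU\Bigl[K(\theta_++1)\int_s^t\eta+\bar K(\delta)\Bigr]\\
&\ge\rho(t)+DK(\theta_-)\delta-bU\bar K(\delta)-O(\sqrt{\varepsilon'}).
\end{aligned}
$$

As $\bar K(\delta)=O(\delta^2)$, we can fix $\delta$ and then $\varepsilon'$ so that the right-hand side is at least $\rho(t)\ge\rho(t+\delta)$.

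On $\mathcal A$, some interval in $\mathcal I$, or its extension by $\delta$, is therefore critical for $(D,(1-\varepsilon)U)$. These intervals split into at most $2M(M+\lceil1/h\rceil)$ subfamilies with disjoint interiors. Proposition 1 proves (26). ∎

A scalar example shows that some restriction on the fault process is necessary.

**Proposition 3 (A process for which foresight matters).** Let $m=b=1$, $c_1=c_2=0$, $U=11$, $\rho=1.5$, and $T=42.1$. There is a fault process with $P^*(T;1,11)=0$ for which the following holds. Every controller that anticipates neither $\eta$ nor $d$ has contact with probability at least $1/4$ under some deterministic disturbance with $|d|\le0.999$.

*Proof.* Choose with equal probability between the following records of $11\eta$.

| Record | $[0,1)$ | $[1,2)$ | $[2,2.1)$ | $[2.1,3.1)$ | $[3.1,4.1)$ | Later |
|---|---|---|---|---|---|---|
| I | 0 | 2 | 11 | 0 | 2 | 11 |
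| II | 0 | 2 | 11 | 1 | 1 | 1 |

When $11\eta\ge1$, an informed controller can cancel $d$ and choose any net acceleration of magnitude at most $11\eta-1$. It uses $-\dot e(1)$ on $[1,2)$. Then $|e|\le1$ on $[0,2]$ and $\dot e(2)=0$. Under record II, it stays at rest.

Under record I, it uses $-5e(2)$ on $[2,2.1)$. On $[3.1,4.1)$, it removes the velocity gained during the second loss at a constant rate. This gives

$$
|e(2.1+r)|\le|0.975-r/2|+
\begin{cases}r^2/2,&0\le r\le1,\\ 1-(2-r)^2/2,&1\le r\le2.\end{cases}
$$

The right-hand side is at most $1.1$. The remaining speed is at most $1/2$ and can be removed within distance $0.0125$. Hence $P^*(T;1,11)=0$.

For a controller without foresight, apply $d=0.999$ on $[0,2.1)$. The state at time $2.1$ is independent of the record, and integration gives $e(2.1)\ge0.94$.

- If $\dot e(2.1)\ge-0.1$, then record I and $d=0.999$ give $e(4.1)\ge0.94-0.2+0.998>1.5$.
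- Otherwise, record II and $d=-0.999$ give $e(42.1)-e(2.1)<-4+0.8$, which also forces contact.

Averaged over these two continuations of $d$, the contact probability is at least $1/4$. ∎

For this process, no causal controller satisfies the upper bound in (14) with $D=0.999$, $\varepsilon=0.001$, and a finite $C$.

## V. Numerical Results

We evaluate (24) with values from the spacecraft example in [7]: $b=1/120$ kg$^{-1}$, $U=35$ N, and terminal radius $\rho=0.32$ m. The acceleration bound $D=0.1816$ m/s$^2$ is used there on one interval and is adopted here for the whole mission. At $\nu=1$, the mean loss duration is $1/\mu=0.1$ s.

| Mean healthy period $1/\alpha$ (s) | 0.5 | 2 | 10 | Limit $\infty$ |
|---|---|---|---|---|
| Optimal exponent $\Theta$ | 4.60 | 8.79 | 10.72 | 11.53 |

The entries are the exponents in (23). They are not probability estimates at $\nu=1$.

Starting from zero error, the position bound holds during a single loss for $\sqrt{2\rho/D}=1.877$ s. Counting only longer losses would suggest the exponent $18.77$. Braking after repair reduces the tolerable duration to $\ell_*=1.153$ s, which gives the last entry $\mu\ell_*$. The smaller entries show the further effect of new losses that arrive before braking is complete.

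## VI. Conclusion

For second-order tracking that starts on the reference, we compared a static radial feedback with controllers that know every future fault. Under the stated Markov and Poisson models, the feedback matches them up to a uniform factor in contact probability and an arbitrarily small disturbance margin. Contact under the feedback becomes a critical interval once gaps in the fault record are closed or its blocks are sorted, and these operations have bounded cost in probability. For constant error and drift bounds, the comparison gives the optimal reliability rates in Theorem 2 and Corollary 2. We have not treated optimal transients from nonzero errors, separate faults in individual channels, or higher relative degree. The best constant in (14) also remains open.
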